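Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A short convergence proof for the fast gradient method with a $(\delta,L)$-model of the objective

**Abstract.** We give a short proof of the Gasnikov–Tyurin bound for the adaptive fast gradient method with a $(\delta,L)$-model and inexactly solved auxiliary problems. The method, the hypotheses and the constants are unchanged. In each auxiliary problem the prox-function is replaced by its tangent plane at the computed point. This preserves approximate optimality, and the tangent planes cancel when the problems are added. No three-point identity, subdifferential sum rule, potential function or conjugate function is needed. The same lemma gives the bound for the non-accelerated method. Bibl. 15.

**Keywords:** fast gradient method, model of a function, inexact oracle, Bregman divergence, tangent plane.

## 1. Introduction

Gasnikov and Tyurin [1] extended the inexact oracle of Devolder, Glineur and Nesterov [2] by allowing the local lower approximation of the objective to be any convex function. Their main result [1, Theorem 2] bounds the error of a fast gradient method that uses such a model, works in an arbitrary norm, searches for the constant $L$, and solves its auxiliary problems approximately. The method belongs to the family of Auslender and Teboulle [3] and Tseng [4], also known as methods of similar triangles [5].

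The proof in [1] has three lemmas. The first is the three-point inequality, derived from the subdifferential sum rule and the identity of Chen and Teboulle [6]. The second bounds the growth of the weights by induction. The third controls the change of a potential function over one step. Later work on inexact models [7], [8] also rests on the three-point lemma. Gutman and Peña [9] take a different route, through Fenchel conjugates, for composite problems with exact subgradients and exact auxiliary steps.

Our proof bounds one number from both sides: the sum of the values attained in the auxiliary problems. The lower bound is the acceptance test of the method combined with convexity. For the upper bound we replace the prox-function by tangent planes and use the fact that a sum of minima is at most the minimum of the sum. This half does not involve acceleration, so it serves both methods of [1].

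Several ideas are borrowed. Comparison with a regularized sum of models goes back to Nesterov's estimate functions [10], and is expressed as weak duality in [9]. Separating a bound on the prox-steps from an averaging argument is familiar from online learning [11], [12]. The closest relative of the tangent-plane step is in Doikov and Nesterov [13, (2.5)–(2.9)], who obtain the three-point inequality from the fact that Bregman divergences are additive and ignore affine terms. The similar-triangles computation is that of [3], [4], [1]. Estimating the weights through their square roots is standard; see, for example, [14, Appendix C.2]. Our contribution is the tangent-plane argument and the short proof it leads to.

Section 2 contains the definitions, the only lemma, and the bound for the gradient method. Section 3 proves the main theorem. Section 4 gives two corollaries and compares the proof with earlier ones.

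## 2. The gradient method with a $(\delta,L)$-model

Let $Q\subseteq\mathbb R^n$ be closed and convex, and let $\|\cdot\|$ be any norm. We consider the problem
$$F(x)\to\min_{x\in Q},$$
where $F$ is continuous and convex and has a minimizer $x_*\in Q$. The definitions are those of [1].

**Definition 1.** A *prox-function* is a function $d:Q\to\mathbb R$ that is continuously differentiable and 1-strongly convex with respect to $\|\cdot\|$ on $\operatorname{int}Q$. Its *Bregman divergence* is
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .$$

As in [1], it is understood that $d$ is differentiable at the starting point and at the points returned by the auxiliary problems, since these serve as second arguments of $V$. The only other property of $d$ that we use is the strong convexity inequality at such points $y$:
$$V(x,y)\ge\tfrac12\|x-y\|^2\qquad\forall x\in Q.\tag{1}$$

**Definition 2.** A pair $(F_\delta(y),\psi_\delta(\cdot,y))$ is a *$(\delta,L)$-model* of $F$ at $y$ if $\psi_\delta(\cdot,y)$ is convex, $\psi_\delta(y,y)=0$, and
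$$0\le F(x)-F_\delta(y)-\psi_\delta(x,y)\le\tfrac L2\|x-y\|^2+\delta\qquad\forall x\in Q.\tag{2}$$

**Definition 3** (see [15]). For a convex function $\phi$, we write $u=\operatorname{argmin}^{\tilde\delta}_{x\in Q}\phi(x)$ if $u\in Q$ and some $h\in\partial\phi(u)$ satisfies
$$\langle h,x-u\rangle\ge-\tilde\delta\qquad\forall x\in Q.$$

Both methods receive a point $x_0$, a number of steps $N\ge1$, tolerances $\delta_k,\tilde\delta_k$ for $k=1,\dots,N$, and a guess $L_0>0$. For each $k$, a $(\delta_k,L)$-model is available at every point of $Q$. As in [1], we take $L_0\le L$; otherwise $L$ is replaced by $L_0$. We number the tolerances by the step that uses them, so our $\delta_k,\tilde\delta_k$ are the $\delta_{k-1},\tilde\delta_{k-1}$ of [1].

Both methods start from $u_0=x_0$ and $A_0=0$. Step $k$ chooses a weight $\alpha_k>0$ and a point $y_k\in Q$, and sets
$$A_k=A_{k-1}+\alpha_k,\qquad m_k(x)=F_{\delta_k}(y_k)+\psi_{\delta_k}(x,y_k).$$
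By Definition 2, $m_k$ is convex and $m_k\le F$ on $Q$. The step then solves the auxiliary problem
$$\phi_k(x)=\alpha_km_k(x)+V(x,u_{k-1}),\qquad u_k=\operatorname{argmin}^{\tilde\delta_k}_{x\in Q}\phi_k(x).\tag{3}$$
This $\phi_k$ differs from the one in [1] by a constant, which does not affect $u_k$. Finally, the step forms a point $x_k$ and tests the condition
$$F_{\delta_k}(x_k)\le m_k(x_k)+\tfrac{L_k}2\|x_k-y_k\|^2+\delta_k.\tag{4}$$

**Algorithm 1, step $k$.** Start with $L_k:=L_{k-1}/2$.

1. Put $\alpha_k:=1/L_k$ and $y_k:=u_{k-1}$.
2. Find $u_k$ from (3) and put $x_k:=u_k$.
3. If (4) holds, accept the step. Otherwise double $L_k$ and return to item 1.

Below, indexed quantities denote the accepted values.

**Remark 1.** Taking $x=y$ in (2) gives $F_{\delta_k}\le F\le F_{\delta_k}+\delta_k$ on $Q$. By the left inequality and (2), every trial constant that is at least $L$ passes the test (4). So the search stops, and it accepts either $L_{k-1}/2$ or twice a number smaller than $L$. Since $L_0\le L$, it follows that
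$$L_k\le2L.\tag{5}$$
By the right inequality and (4),
$$F(x_k)-2\delta_k\le m_k(x_k)+\tfrac{L_k}2\|x_k-y_k\|^2.\tag{6}$$

Neither this remark nor the next lemma depends on how $\alpha_k>0$ and $y_k,x_k\in Q$ are chosen.

**Lemma 1.** For every $x\in Q$,
$$\sum_{k=1}^N\phi_k(u_k)\le A_NF(x)+V(x,x_0)+\sum_{k=1}^N\tilde\delta_k .$$

*Proof.* Let $T_k(x)=d(u_k)+\langle\nabla d(u_k),x-u_k\rangle$ be the tangent plane of $d$ at $u_k$. Then $\phi_k=\alpha_km_k+d-T_{k-1}$. Replace $d$ by $T_k$:
$$g_k=\alpha_km_k+T_k-T_{k-1}.$$
The function $g_k$ is convex, and at $u_k$ it has the same value and the same one-sided directional derivatives as $\phi_k$. Hence, with $h\in\partial\phi_k(u_k)$ from Definition 3,
$$g_k(x)-\phi_k(u_k)\ \ge\ \phi_k'(u_k;x-u_k)\ \ge\ \langle h,x-u_k\rangle\ \ge\ -\tilde\delta_k.\tag{7}$$
Now sum (7) over $k$. The tangent planes cancel, and since $m_k\le F$ and $T_N\le d$,
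$$\sum_{k=1}^Ng_k=\sum_{k=1}^N\alpha_km_k+T_N-T_0\ \le\ A_NF+d-T_0=A_NF+V(\cdot,x_0).\qquad\square$$

**Theorem 1** ([1, Theorem 1]). Let $V(x_*,x_0)\le R^2$ and $\bar x_N=A_N^{-1}\sum_{k=1}^N\alpha_kx_k$. Then Algorithm 1 satisfies
$$F(\bar x_N)-F(x_*)\le\frac{2LR^2}N+\frac{2L}N\sum_{k=1}^N\tilde\delta_k+\frac2{A_N}\sum_{k=1}^N\alpha_k\delta_k .$$

*Proof.* Multiplying (6) by $\alpha_k=1/L_k$ and using (1) gives $\alpha_k(F(x_k)-2\delta_k)\le\phi_k(u_k)$. Sum over $k$, and apply the convexity of $F$ on the left and Lemma 1 on the right:
$$A_NF(\bar x_N)-2\sum_{k=1}^N\alpha_k\delta_k\le A_NF(x_*)+R^2+\sum_{k=1}^N\tilde\delta_k .$$
Divide by $A_N$, which is at least $N/(2L)$ by (5). $\square$

## 3. The fast gradient method with a $(\delta,L)$-model

The fast method differs only in the choice of $\alpha_k$, $y_k$ and $x_k$.

**Algorithm 2, step $k$.** Start with $L_k:=L_{k-1}/2$.

1. Let $\alpha_k$ be the larger root of $L_k\alpha^2=A_{k-1}+\alpha$, so that $A_k=L_k\alpha_k^2$. Put
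$$y_k:=\frac{A_{k-1}x_{k-1}+\alpha_ku_{k-1}}{A_k}.$$
2. Find $u_k$ from (3) and put
$$x_k:=\frac{A_{k-1}x_{k-1}+\alpha_ku_k}{A_k}.$$
3. If (4) holds, accept the step. Otherwise double $L_k$ and return to item 1.

The points $y_k$ and $x_k$ lie in $Q$ by convexity, so Remark 1 and Lemma 1 apply.

**Theorem 2** ([1, Theorem 2]). Let $V(x_*,x_0)\le R^2$. Then Algorithm 2 satisfies
$$F(x_N)-F(x_*)\le\frac{8LR^2}{(N+1)^2}+\frac{2\sum_{k=1}^N\delta_kA_k}{A_N}+\frac{8L\sum_{k=1}^N\tilde\delta_k}{(N+1)^2}.$$

*Proof.* Multiply (6) by $A_k$ and substitute $x_k-y_k=\frac{\alpha_k}{A_k}(u_k-u_{k-1})$ and $L_k\alpha_k^2=A_k$. This gives the first line of
$$\begin{aligned}
A_kF(x_k)-2\delta_kA_k&\le A_km_k(x_k)+\tfrac12\|u_k-u_{k-1}\|^2\\
&\le A_{k-1}m_k(x_{k-1})+\alpha_km_k(u_k)+\tfrac12\|u_k-u_{k-1}\|^2\\
&\le A_{k-1}F(x_{k-1})+\phi_k(u_k).
\end{aligned}\tag{8}$$
The second line is the convexity of $m_k$, and the third uses $m_k\le F$ and (1). Summing over $k$ and applying Lemma 1 with $x=x_*$, we obtain
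$$A_N\bigl(F(x_N)-F(x_*)\bigr)\le R^2+2\sum_{k=1}^N\delta_kA_k+\sum_{k=1}^N\tilde\delta_k.\tag{9}$$

By (5), $\alpha_k/\sqrt{A_k}=1/\sqrt{L_k}\ge1/\sqrt{2L}$. Since $A_1=\alpha_1$ and $1/\sqrt t$ is decreasing,
$$2\sqrt{A_N}=2\sqrt{A_1}+\int_{A_1}^{A_N}\frac{dt}{\sqrt t}\ \ge\ \frac{2\alpha_1}{\sqrt{A_1}}+\sum_{k=2}^N\frac{\alpha_k}{\sqrt{A_k}}\ \ge\ \frac{N+1}{\sqrt{2L}}.\tag{10}$$
Thus $A_N\ge(N+1)^2/(8L)$, and dividing (9) by $A_N$ proves the theorem. $\square$

## 4. Corollaries

### 4.1. *The universal method*

Inequality (9) does not contain $L$, and its proof does not use (5). It therefore holds for any $N$ accepted steps, even if the model constant varies with $\delta_k$. For $\tilde\delta_k=0$ and $\delta_k=\varepsilon\alpha_k/(4A_k)$ it reads
$$F(x_N)-F(x_*)\le\frac{R^2}{A_N}+\frac\varepsilon2 .$$
This is the estimate used for the universal method in [1, Section 4.3].

### 4.2. *The conditional gradient method*

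Suppose that $\delta_k=0$ and $\frac12\|x-y\|^2\le R_Q^2$ for all $x,y\in Q$. In Algorithm 2, replace (3) by exact minimization of $m_k$ over $Q$. Then $m_k(u_k)\le m_k(x_*)\le F(x_*)$, and the second line of (8) gives
$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+\alpha_kF(x_*)+R_Q^2 .$$
Summing and using (10), we get
$$F(x_N)-F(x_*)\le\frac{NR_Q^2}{A_N}\le\frac{8LR_Q^2}{N+1}.$$
The order is classical. The bound in [1, Section 4.4] is $8LR^2/(N+1)^2+16LR_Q^2/(N+1)$. Analysing this method with the prox-term omitted follows [9].

### 4.3. *Comparison with earlier proofs*

The shortest proof of Theorem 2 that we can assemble from earlier work is that of [1], with its inductive Lemma 3 replaced by the known square-root estimate. Our proof shares two pieces with it, the computation (8) and the estimate (10), and we claim neither as new. It dispenses with three others.

1. **The sum rule.** The earlier proof splits $h$ into a subgradient of the model and a gradient of the divergence. In (7), $h$ is used as Definition 3 supplies it.
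2. **The three-point identity.** The earlier proof expands $\langle\nabla d(u_k)-\nabla d(u_{k-1}),u_k-x\rangle$ into three divergences. The variant in [13] uses equivalent rules for Bregman divergences. Here the only algebra on the prox-function is $\sum_k(T_k-T_{k-1})=T_N-T_0$.
3. **The potential.** The earlier proof tracks $A_k(F(x_k)-F(x))+V(x,u_k)$, which couples both sequences with the comparison point $x$. Here (8) does not contain $x$, and Lemma 1 does not contain $x_1,\dots,x_N$.

One observation replaces all three: a differentiable function and its tangent plane have the same value and derivative at the point of contact.

The simplification lies in the derivation, and the underlying estimates are the classical ones. In particular, (7) becomes the inexact three-point inequality when it is rewritten in terms of $V$. It is proved above in one line, and the rewriting is never needed.

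## 5. Conclusion

Both convergence theorems of [1] follow, with their original constants, from one upper bound on the sum of the auxiliary values $\phi_k(u_k)$. The two methods differ in where convexity enters the lower bound. The gradient method applies it to $F$ after the last step, and its steps satisfy $L_k\alpha_k=1$. The fast method applies it to the model within each step, which allows $L_k\alpha_k^2=A_k$ and makes $A_N$ grow quadratically.
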